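\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Testing the equality of general parameters across many populations:\\ which parameters, and with how many observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Means, variances and other parameters that admit an unbiased estimator can be compared across a large number $k$ of populations, even when each population provides only a few observations. This paper determines which parameters allow such a comparison, and the exact number of observations required. For any continuous real parameter without local extrema on an open nonparametric model, a consistent test with $n$ observations per population is shown to exist if and only if the parameter solves an estimating equation whose kernel has degree at most $n/2$. The minimax risk tends exponentially fast to zero in that case, and to one otherwise. Exactly four observations are needed for the variance and the Gini index, six for Spearman's rho, and eight for the kurtosis. No bounded number is enough for Pearson's correlation, the skewness or a trimmed mean. Growing sample sizes are also studied. For analytic functions of moments, the optimal detection rate is reached with order $\log k$ observations per population, and this order is necessary for Pearson's correlation.
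\end{abstract}

\section{Introduction}

Deciding whether a parameter takes the same value in several populations is among the oldest problems in statistics. In many current applications the number $k$ of populations is large, while the size $n$ of each sample is small. No single population can then be learned, and each brings its own unknown distribution as a nuisance parameter.

Tests for this setting have been developed case by case. \citet{BoosBrownie} and \citet{AkritasPapadatos} dealt with means, \citet{ZhanHart} with densities, and \citet{JG2025} with variances. \citet{Kania} found minimax rates for the homogeneity of binomial proportions, where two trials per population suffice. The most general procedure is that of \citet{RSJ}. It covers estimable parameters, that is, expectations of a kernel of some degree $m$, provided that $n\ge 2m$. For other parameters one may use Cochran-type statistics built from approximately normal estimators, at the price of growth conditions on the number of groups; see \citet{GuerreWang} for a recent treatment.

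Two questions are left open by these works. The first is whether $n\ge 2m$ is a requirement of the problem or only of the statistic. The second is whether estimability is needed at all. Correlation coefficients, regression slopes, inequality indices and standardized moments are not estimable, and yet they are among the parameters most often compared.

In this work both questions are answered. Let $m^*(\theta)$ be the least $m$ such that each statement $\theta(P)=c$ is equivalent to an equation $\E_P\{\psi_c(X_1,\dots,X_m)\}=0$, with $m^*(\theta)=\infty$ if there is no such $m$. The main result is that
\[
\text{the equality of $\theta$ can be consistently tested as $k\to\infty$}\quad\Longleftrightarrow\quad n\ge 2m^*(\theta).
\]
It holds on any Polish sample space, and for any continuous parameter without local extrema. Neither smoothness nor algebraic structure is assumed: the kernels $\psi_c$ are constructed from the mere existence of a test. It follows that the condition $n\ge2m$ of \citet{RSJ} cannot be weakened, unless the parameter is a polynomial in an estimable parameter of lower degree. It also follows that many non-estimable parameters can be compared with bounded samples, and that Pearson's correlation is not one of them. For parameters of this last kind, we study how fast $n$ must grow with $k$.

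The closest earlier results concern a single population with finitely many outcomes. \citet{Casalaina} called a parameter $m$-identifiable when it solves an equation as above. They used the real Nullstellensatz to bound the number of observations that a loss function needs to elicit a parameter, identifiability being part of their definitions. \citet{McCormack} proved that a multinomial hypothesis has a non-trivial unbiased test exactly when a polynomial separates it from the alternative, the least degree being the least sample size. His negative examples (a transcendental curve, polytopes, and log-linear hypotheses with irrational coefficients) have counterparts in Section~\ref{sec:examples}. The finite-dimensional step of our proof uses the same real algebra as these two papers. What is added is the link with consistency over many populations, and the passage from finite-dimensional submodels to one continuous kernel on the whole sample space. A different threshold for grouped data, governed by the number of components of a finite mixture, is due to \citet{VS}.

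Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:main} gives the characterization. Section~\ref{sec:examples} applies it to classical parameters. Section~\ref{sec:rates} presents an explicit statistic and separation rates. Section~\ref{sec:conclusions} concludes. All proofs are in Section~\ref{sec:proofs}, and the appendix states the classical results that they use.

\section{Testing problem}\label{sec:problem}

Let $E$ be a Polish space and let $w:E\to[1,\infty)$ be continuous. We write $P\varphi=\int\varphi\,dP$. Let $\cM$ be the set of Borel probability measures with $Pw<\infty$, where $P_r\to P$ means weak convergence together with $P_rw\to Pw$. The role of $w$ is to make moments continuous. For the variance, for instance, one takes $w(x)=1+x^2$.

\begin{assumption}\label{ass:main}
The model $\cP$ is a non-empty open subset of $\cM$. The parameter $\theta:\cP\to\R$ is continuous and has no local extrema: every neighbourhood of every $P\in\cP$ contains distributions at which $\theta$ is larger, and others at which it is smaller, than $\theta(P)$.
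\end{assumption}

For the variance, this just amounts to leaving the degenerate distributions out of $\cP$.

We observe independent samples $\boldsymbol X_i\sim P_i^{\otimes n}$, $i=1,\dots,k$, with $P_i\in\cP$. Put $\theta_i=\theta(P_i)$ and
\[
D_k=\frac1k\sum_{i=1}^k(\theta_i-\overline\theta)^2,\qquad \overline\theta=\frac1k\sum_{i=1}^k\theta_i .
\]
The null hypothesis $H_0:\theta_1=\dots=\theta_k$ is $D_k=0$. For $\cK\subset\cP$ and $\eps>0$, the minimax risk is
\[
R_{k,n}(\eps,\cK)=\inf_\phi\Big\{\sup_{D_k=0}\E(\phi)+\sup_{D_k\ge\eps}\E(1-\phi)\Big\}.
\]
Here $\phi$ runs over all randomized tests, the suprema are over $P_1,\dots,P_k\in\cK$, and an empty supremum is $0$. A test that ignores the data has risk $1$. The \emph{minimal sample size} $N(\theta)\le\infty$ is the least $n$ such that $R_{k,n}(\eps,\cK)\to0$ as $k\to\infty$, for every compact $\cK\subset\cP$ and every $\eps>0$. Compactness takes the place of the usual uniform moment and non-degeneracy conditions.

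Let $\cU_m$ be the set of functionals on $\cM$ of the form
\begin{equation}\label{eq:Um}
Q(P)=\int\psi\,dP^{\otimes m},\qquad \psi\text{ continuous and symmetric},\qquad \sup\frac{|\psi(x_1,\dots,x_m)|}{w(x_1)\cdots w(x_m)}<\infty .
\end{equation}
Such functionals are called \emph{estimable}, and the least possible $m$ is their degree. The \emph{implicit degree} $m^*(\theta)\le\infty$ is the least $m$ such that, for every $c\in\R$, there is $Q_c\in\cU_m$ satisfying
\begin{equation}\label{eq:implicit}
\theta(P)=c\iff Q_c(P)=0,\qquad P\in\cP .
\end{equation}

Finally, we describe the obstacle to testing. For a probability measure $\pi$ on $\cP$, let $\mu_\pi=\int P^{\otimes n}\,d\pi(P)$ be the law of a sample from a population drawn from $\pi$. Two finitely supported probability measures $\pi_0,\pi_1$ on $\cP$ form a \emph{confounding pair of order $n$} if $\mu_{\pi_0}=\mu_{\pi_1}$, and $\theta$ is constant on the support of $\pi_0$ but not on that of $\pi_1$.

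As an illustration, the distribution $(1-p)\mathcal N(0,1)+p\,\mathcal N(2,1)$ has variance $1+4p(1-p)$. If $p$ is uniform on $\{1/4,3/4\}$, all variances are $7/4$. If $p$ takes the values $0,1/2,1$ with probabilities $1/8,3/4,1/8$, the variances are $1$ or $2$. Both laws of $p$ have the same first three moments, so they give a confounding pair of order $3$.

\section{Minimal sample size}\label{sec:main}

Throughout, $M$ and $\gamma$ are positive constants that do not depend on $k$ and may change from one occurrence to the next.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:main} holds, and fix $n\ge1$.
\begin{enumerate}[label=\alph*)]
\item If $n\ge2m^*(\theta)$, then $R_{k,n}(\eps,\cK)\le Me^{-\gamma k}$ for every compact $\cK\subset\cP$ and every $\eps>0$.
\item If $n<2m^*(\theta)$, then there is a confounding pair of order $n$. Moreover, there are a finite set $\cK\subset\cP$ and $\eps>0$ such that $R_{k,n}(\eps,\cK)\ge1-Me^{-\gamma k}$.
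\end{enumerate}
In particular, $N(\theta)=2m^*(\theta)$.
\end{theorem}

Part b) is the substantial one. Below the threshold, every test of level $\alpha$ has power at most $\alpha+Me^{-\gamma k}$ against some alternative with $D_k\ge\eps$. This is so even if the populations are known to belong to a given finite set. Note also that a finite minimal sample size is always even. With two or three observations, the parameters that can be compared are exactly those defined by an ordinary estimating equation $\E_P\{\psi_c(X)\}=0$.

\begin{remark}
Equal sample sizes are inessential. If all sizes are at least $2m^*(\theta)$, surplus observations can be discarded. Suppose instead that a fixed positive proportion of the samples have size at most $n<2m^*(\theta)$. Drawing those populations from $\pi_1$ and the rest from $\pi_0$ gives the data the same law as drawing them all from $\pi_0$, so the conclusion of b) persists.
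\end{remark}

The next two results compute $N(\theta)$ for the two most common kinds of parameter. For functions of moments, the problem becomes finite-dimensional.

\begin{corollary}\label{cor:moments}
Let $f:E\to\R^d$ be continuous with $|f|\le Mw$. Let $O\subset\{Pf:P\in\cM\}$ be non-empty and open in $\R^d$, and let $g:O\to\R$ be continuous without local extrema. Consider $\theta(P)=g(Pf)$ on $\cP=\{P:Pf\in O\}$. Then $N(\theta)$ is twice the least $m\le\infty$ such that every level set of $g$ is the zero set in $O$ of a polynomial of degree at most $m$, where $m=\infty$ if no finite value has this property.
\end{corollary}

\begin{theorem}\label{thm:estimable}
Let $\theta$ be estimable of degree $m$, and suppose that its restriction to $\cP$ satisfies Assumption~\ref{ass:main}. Write $\theta=g\circ\eta$ on $\cM$, where $\eta$ is estimable and $g$ is a real univariate polynomial of the largest possible degree. Then
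\[
N(\theta)=2\deg(\eta)\,\max_{c\in\R}\#\{a\in\eta(\cP):g(a)=c\}.
\]
In particular, $N(\theta)=2m$ unless $\theta$ is a polynomial in an estimable parameter of lower degree.
\end{theorem}

The exception is a real one. The cube of the mean has degree $3$, but comparing it is the same as comparing means. Apart from such cases, no consistent test can work with fewer observations than that of \citet{RSJ}.

\section{Classical parameters}\label{sec:examples}

Table~\ref{tab:N} lists the minimal sample sizes of some common parameters. For functions of moments, the model is that of Corollary~\ref{cor:moments}, with $O$ the interior of the set of attainable moment vectors. It contains all distributions that have a density and the required moments. The coefficient of variation, the Gini mean difference and the inequality indices refer to non-degenerate positive variables. For $0<\alpha<1/2$, the trimmed mean and the expected shortfall of an integrable variable with distribution function $F$ are
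\begin{equation}\label{eq:ES}
\frac1{1-2\alpha}\int_\alpha^{1-\alpha}F^{-1}(u)\,du\qquad\text{and}\qquad\frac1\alpha\int_{1-\alpha}^1F^{-1}(u)\,du .
\end{equation}
The rank correlations refer to absolutely continuous distributions. These do not form an open set, but the definition of $N(\theta)$ applies unchanged.

\begin{proposition}\label{prop:table}
The minimal sample sizes are those in Table~\ref{tab:N}.
\end{proposition}

\begin{table}[ht]
\centering
\begin{tabular}{lc}
\toprule
Parameter & $N(\theta)$\\
\midrule
Mean & $2$\\
Variance, Gini mean difference, Kendall's tau & $4$\\
Coefficient of variation, Gini index & $4$\\
Spearman's rho & $6$\\
Kurtosis & $8$\\
Central moment of order $r\ge2$ & $2r$\\
A slope of the best linear predictor with $p$ coefficients, intercept included & $2p$\\
Pearson's correlation, when known to be positive & $8$\\
Pearson's correlation, skewness & $\infty$\\
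Atkinson index $1-(\E X^r)^{1/r}/\E X$, with $r=a/b\in(0,1)$ in lowest terms & $2b$\\
Atkinson index with irrational $r\in(0,1)$, Theil index & $\infty$\\
Trimmed mean, expected shortfall & $\infty$\\
\bottomrule
\end{tabular}
\caption{Number of observations per population that is necessary and sufficient for a consistent test.}
\label{tab:N}
\end{table}

The infinite entries have three different causes. The level sets of the Theil index, and of the Atkinson index with irrational $r$, are transcendental. Those of the trimmed mean and the expected shortfall have corners. For Pearson's correlation and the skewness, every estimating equation that holds at the value $c$ also holds at $-c$.

\section{Test statistic and separation rates}\label{sec:rates}

We now let $n$ vary with $k$, and study the separation rate
\[
\eps_{k,n}=\inf\{\eps>0:R_{k,n}(\eps,\cK)\le1/10\}.
\]
In this section $\cK$ is any class of distributions on which $\theta$ is defined, and Assumption~\ref{ass:main} is not needed. Constants may depend on $\theta$ and $\cK$, but on neither $k$ nor $n$.

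Suppose that $\theta=A/B$, with $c_0=\sup_\cK|\theta|<\infty$ and $b_0=\inf_\cK B>0$. The choice $B=1$ is allowed. Let $(\widehat A_i,\widehat B_i)$ and $(\widehat A'_i,\widehat B'_i)$ be the values of one estimator of $(A,B)$ on two disjoint subsamples of $\boldsymbol X_i$ of size $\lfloor n/2\rfloor$. Define
\[
T_k=\min_{|c|\le c_0}T_k(c),\qquad T_k(c)=\frac1k\sum_{i=1}^k(\widehat A_i-c\widehat B_i)(\widehat A'_i-c\widehat B'_i).
\]

\begin{proposition}\label{prop:test}
Suppose that, on $\cK$, $\widehat B$ is unbiased, the absolute bias of $\widehat A$ is at most $b$, and both variances are at most $v$. Then, for suitable $M_1$ and $M_2$ depending only on $c_0$ and $b_0$, the test that rejects $H_0$ when $T_k>3b^2/2+M_1v/\sqrt k$ has level $1/20$, and power at least $19/20$ whenever $D_k>M_2(b^2+v/\sqrt k)$.
\end{proposition}

\begin{theorem}\label{thm:rates}
Let $k\ge40$. For the lower bounds in a) and b), suppose that $\cK$ contains a line segment along which $\theta$ is differentiable and not constant.
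\begin{enumerate}[label=\alph*)]
\item Let $\theta=A/B$, where $\inf_\cK B>0$ and $A$, $B$ are expectations of measurable kernels of degree $m$ whose second moments are bounded on $\cK$. Then, for all $n\ge2m$,
\[
\frac{\gamma}{n\sqrt k}\le\eps_{k,n}\le\frac M{n\sqrt k}.
\]
\item Let $\theta(P)=g(Pf)$, where $g$ is real analytic on a neighbourhood of a compact set $K\subset\R^d$. Suppose that $Pf\in K$ and $Pe^{|f|/M_0}\le2$ for all $P\in\cK$ and some $M_0$. Then, for all $n$,
\[
\frac{\gamma}{n\sqrt k}\le\eps_{k,n}\le M\Big(\frac1{n\sqrt k}+e^{-\gamma n}\Big).
\]
\item Let $\theta$ be Pearson's correlation and let $M_0\ge4$. Let $\cK$ consist of the laws of $(X,Y)$ with both variances at least $1/M_0$ and $\E\, e^{(X^2+Y^2)/M_0}\le2$. Then, for all $n$,
\[
\gamma\Big(\frac1{n\sqrt k}+100^{-n}\Big)\le\eps_{k,n}\le M\Big(\frac1{n\sqrt k}+e^{-\gamma n}\Big).
\]
\item Let $\theta$ be either parameter in \eqref{eq:ES}, and let $\cK$ consist of all distributions on $[0,1]$. Then, for all $n$,
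\[
\frac\gamma{n\log^4k}\le\eps_{k,n}\le\frac Mn .
\]
\end{enumerate}
\end{theorem}

For estimable parameters, $1/(n\sqrt k)$ is the boundary that \citet{RSJ} found for their own statistic. Theorem~\ref{thm:rates} shows three ways in which a general parameter can relate to it.
\begin{itemize}
\item Every parameter with a finite entry in Table~\ref{tab:N} is, after a strictly monotone transformation, a ratio as in a) with $2m=N(\theta)$. One more observation thus leads from the absence of a consistent test to the optimal rate.
\item For analytic functions of moments, the rate $1/(n\sqrt k)$ is attained as soon as $n\ge M\log k$. For Pearson's correlation this order is necessary, since $n=o(\log k)$ gives $\eps_{k,n}\ge k^{-o(1)}$.
\item For the trimmed mean and the expected shortfall, that rate is not attained for any growth of $n$. Having many populations helps at most by a power of $\log k$.
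\end{itemize}

\section{Conclusions and future work}\label{sec:conclusions}

The continuous parameters that can be compared across many small samples were characterized. They are the solutions of estimating equations of bounded degree, and twice that degree is the exact sample size required. Separation rates were also obtained for several parameters inside and outside this class.

Some questions remain. The necessity proof uses the fact that a level set separates the model locally, so it does not cover vector parameters. Nor does it cover discontinuous parameters, such as quantiles, or smaller models, in which fewer observations may suffice. The critical value in Proposition~\ref{prop:test} depends on bounds for $\cK$, and a data-driven calibration would be desirable in applications.

\section{Proofs}\label{sec:proofs}

A \emph{list} is a finite sequence $S=(G_0,\dots,G_d)$ in $\cM$, with $d\ge1$ and repetitions allowed. We put
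\[
\Delta_S=\Big\{x\in[0,1]^d:\sum_jx_j\le1\Big\},\qquad P^S_x=G_0+\sum_{j=1}^dx_j(G_j-G_0).
\]
A \emph{link} from $S$ to another list $T$ is a linear map $A$ with $A(\Delta_S)\subset\Delta_T$ and $P^T_{Ax}=P^S_x$ for all $x\in\Delta_S$. Polynomials are real unless stated otherwise.

We begin with two lemmas. The first is a local variant of the sign-changing criterion of real algebraic geometry \citep[Theorem 4.5.1]{BCR}; see also \citet[Appendix D]{Casalaina}. The second uses polarization, as is customary in the theory of unbiased estimation \citep{Halmos}.

\begin{lemma}\label{lem:algebra}
Let $\Delta\subset\R^d$ be convex with non-empty interior, and let $V$ be relatively open in $\Delta$. Let $u:V\to\R$ be continuous and take both signs on some segment contained in $V$. Let $Z$ be the set of points of $V$ in every neighbourhood of which $u$ takes both signs. Suppose that a non-zero polynomial $F$ is non-negative on $V$ and vanishes on $\{u=0\}$. Then:
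\begin{enumerate}[label=(\roman*)]
\item every segment in $V$ on which $u$ takes both signs meets $Z$, and $Z\cap\inte\Delta$ is dense in $Z$;
\item the polynomials vanishing on $Z$ are the multiples of one non-constant polynomial $q$, and $q^2$ divides $F$.
\end{enumerate}
In particular, if an irreducible polynomial $p$ takes both signs on an open ball, then $p$ divides every polynomial that vanishes at the zeros of $p$ in that ball.
\end{lemma}

\begin{proof}
Since $F\ne0$, the set $\{u=0\}$ has empty relative interior. Hence the closures in $V$ of $\{u>0\}$ and $\{u<0\}$ cover $V$. Their intersection is $Z$, so the first claim follows from the connectedness of segments.

Let $z\in Z$, and let $B\subset V$ be the intersection of $\inte\Delta$ with a small open ball centred at $z$. By continuity, there are $x^-,x^+\in B$ with $u(x^-)<0<u(x^+)$. All small translates of the segment $[x^-,x^+]$ meet $Z\cap B$. Therefore
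\begin{equation}\label{eq:projection}
\text{the projection of $Z\cap B$ along $x^+-x^-$ has non-empty interior in $\R^{d-1}$.}
\end{equation}
In particular $Z\cap B\ne\emptyset$, which completes (i).

Let $I$ be the ideal of polynomials vanishing on $Z$. It contains $F$, and it is proper because $Z\neq\emptyset$. Write a finite set of generators as $qh_1,\dots,qh_s$, where the $h_j$ have no common factor. Suppose that $q(z)\ne0$ for some $z\in Z$. Take $B$ as above with $q\ne0$ on $B$, and choose coordinates whose last axis has direction $x^+-x^-$. By Gauss's lemma, the $h_j$ are coprime in $\R(x_1,\dots,x_{d-1})[x_d]$. Clearing denominators in B\'ezout's identity gives a non-zero polynomial in $x_1,\dots,x_{d-1}$ that lies in the ideal generated by the $h_j$. It vanishes on $Z\cap B$, contrary to \eqref{eq:projection}. Thus $q\in I$ and $I=(q)$. The product of the distinct irreducible factors of $q$ also belongs to $I$, so $q$ is square-free.

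Write $F=qG$. The points of $Z\cap\inte\Delta$ are local minima of $F$, so $0=\partial_jF=G\,\partial_jq$ there. By (i), $q$ divides $G\,\partial_jq$ for every $j$. Given an irreducible factor $p$ of $q$, choose $j$ with $\partial_jp\ne0$. Since $q$ is square-free, $p$ does not divide $\partial_jq$, and so it divides $G$. Hence $q$ divides $G$, and (ii) follows.

For the last statement, take the ball as $\Delta=V$, with $u=p$ and $F=p^2$. Then $q$ divides $p$, so the two are proportional.
\end{proof}

\begin{lemma}\label{lem:kernel}
Let $Q:\cM\to\R$ be continuous and let $m\ge1$. If $x\mapsto Q(P^S_x)$ is a polynomial of degree at most $m$ for every list $S$, then $Q\in\cU_m$.
\end{lemma}

\begin{proof}
Put $\widetilde Q(aP)=a^mQ(P)$ for $a\ge0$ and $P\in\cM$. For any finitely many $G_j\in\cM$, the function $\widetilde Q(\sum_ja_jG_j)$ is a homogeneous polynomial of degree $m$ in the non-negative variables $a_j$. Define
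\[
\Psi(G_1,\dots,G_m)=\frac1{m!}\sum_{J\subset\{1,\dots,m\}}(-1)^{m-|J|}\,\widetilde Q\Big(\sum_{j\in J}G_j\Big).
\]
This function is continuous and symmetric. It is affine in each argument, and $\Psi(P,\dots,P)=Q(P)$. Indeed, each of these identities involves finitely many distributions, and so follows from the polarization formula in finite dimension. The kernel $\psi(x_1,\dots,x_m)=\Psi(\delta_{x_1},\dots,\delta_{x_m})$ is continuous and symmetric, and $Q(P)=\int\psi\,dP^{\otimes m}$ for finitely supported $P$.

Fix $G\in\cM$ and a neighbourhood $W$ of $G$ such that $|\Psi|\le M$ on $W^m$. For $0<t<1$, put $a(x)=w(x)/t$ and $G_x=G+(\delta_x-G)/a(x)$. If $|\varphi|\le w$, then $|G_x\varphi-G\varphi|\le t(1+Gw)$ for all $x$. By the description of the topology in the appendix, $t$ can therefore be chosen so that $G_x\in W$ for all $x\in E$. Substituting $\delta_x=a(x)G_x-\{a(x)-1\}G$ in each argument of $\Psi$ gives $|\psi(x_1,\dots,x_m)|\le M\prod_j2a(x_j)$. Thus $\psi$ is as in \eqref{eq:Um}. The two continuous functionals $Q$ and $P\mapsto\int\psi\,dP^{\otimes m}$ agree on a dense set, and hence everywhere.
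\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part a)]
Write $m=m^*(\theta)$. Let $\Pi_0$ and $\Pi_1$ be the sets of probability measures $\pi$ on $\cK$ with $\V_\pi(\theta)=0$ and $\V_\pi(\theta)\ge\eps$, respectively. Both are weakly compact, and we may assume that they are non-empty. Let $\psi_c$ be a kernel of $Q_c$. Since $n\ge2m$ and $\sup_\cK Pw<\infty$,
\[
\int Q_c^2\,d\pi=\int\psi_c(x_1,\dots,x_m)\,\psi_c(x_{m+1},\dots,x_{2m})\,d\mu_\pi .
\]
Hence $\mu_\pi$ determines whether $\pi$ is concentrated on $\{\theta=c\}$. It follows that $\mu_{\pi_0}\ne\mu_{\pi_1}$ for all $\pi_0\in\Pi_0$ and $\pi_1\in\Pi_1$. The same argument shows that there is no confounding pair of order $n$.

Choose bounded continuous functions $\varphi_1,\varphi_2,\dots$ that determine the probability measures on $E^n$, scaled so that $\sum_j\|\varphi_j\|_\infty^2\le1$. Let $\Phi=(\varphi_j):E^n\to\ell^2$. The map $\Lambda(\pi)=\int\Phi\,d\mu_\pi$ is continuous. Thus $\Lambda(\Pi_0)$ and $\Lambda(\Pi_1)$ are disjoint compact sets, at some distance $3\delta>0$.

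Let $\overline\Phi=k^{-1}\sum_i\Phi(\boldsymbol X_i)$ and $\pi=k^{-1}\sum_i\delta_{P_i}$, so that $D_k=\V_\pi(\theta)$. Then $\E(\overline\Phi)=\Lambda(\pi)$ and $\E\|\overline\Phi-\Lambda(\pi)\|\le k^{-1/2}$. By the bounded differences inequality, $\Prob\{\|\overline\Phi-\Lambda(\pi)\|>\delta\}\le Me^{-\gamma k}$. It suffices to reject when $\overline\Phi$ is at distance greater than $\delta$ from $\Lambda(\Pi_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part b)]
Suppose first that $\pi_0,\pi_1$ is a confounding pair of order $n$. Let $\cK$ be the union of the supports, and let $\eps=\V_{\pi_1}(\theta)/2$. Drawing $P_1,\dots,P_k$ independently from $\pi_0$ or from $\pi_1$ gives the same law for the data. In the first case $H_0$ holds. In the second, Hoeffding's inequality gives $\Prob(D_k<\eps)\le Me^{-\gamma k}$. The bound on the risk follows.

It remains to prove that, if there is no confounding pair of order $n$, then $m^*(\theta)\le n/2$. For $c\notin\theta(\cP)$ we take $Q_c=1$, so fix $c\in\theta(\cP)$. For finitely supported $\pi_0,\pi_1$ on $\cP$ we have
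\begin{equation}\label{eq:noconf}
\mu_{\pi_0}=\mu_{\pi_1}\ \text{ and }\ \pi_0(\theta=c)=1\quad\Longrightarrow\quad\pi_1(\theta=c)=1,
\end{equation}
since otherwise $\pi_0$ and $(\pi_0+\pi_1)/2$ would be a confounding pair.

Take a convex neighbourhood in $\cP$ of a point where $\theta=c$, and in it $G_0,G_1$ with $\theta(G_0)<c<\theta(G_1)$. In this proof all lists begin with $G_0,G_1$. For such a list, let
\[
V_S=\{x\in\Delta_S:P^S_x\in\cP\},\qquad u_S(x)=\theta(P^S_x)-c,
\]
and let $Z_S$ be the set associated with $u_S$ in Lemma~\ref{lem:algebra}.

\smallskip\noindent\emph{Step 1: a polynomial for each list.}
Let $v(x)$ be the vector of all non-constant monomials in $x$ of degree at most $n$. The measure $(P^S_x)^{\otimes n}$ is an affine function of $v(x)$. Let $C$ and $C_0\subset C$ be the convex hulls of $v(V_S)$ and $v(\{u_S=0\})$. The set $C_0$ is non-empty. The set $C$ has non-empty interior, since no non-zero polynomial vanishes on $V_S$.

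A point of $C_0\cap\inte C$ could be written as $tv(0)+(1-t)y$, with $0<t<1$ and $y\in C$. As $u_S(0)\ne0$, this would contradict \eqref{eq:noconf}. Hence $C_0$ and $\inte C$ are separated by a hyperplane. That is, some non-zero polynomial $F$ of degree at most $n$ is non-negative on $V_S$ and vanishes on $\{u_S=0\}$. By Lemma~\ref{lem:algebra}, the polynomials vanishing on $Z_S$ are the multiples of one polynomial $q_S$, and $1\le\deg q_S\le n/2$.

\smallskip\noindent\emph{Step 2: $q_S$ has no zeros in $V_S$ outside the level set.}
Let $x\in V_S$ with $q_S(x)=0$. Every polynomial vanishing on $Z_S$ vanishes at $x$, so $v(x)$ lies in the affine hull of $v(Z_S)$. Write $v(x)=\sum_j\lambda_jv(z_j)$, with $z_j\in Z_S$ and $\sum_j\lambda_j=1$. Then
\[
\sum_j\lambda_j^+(P^S_{z_j})^{\otimes n}=(P^S_x)^{\otimes n}+\sum_j\lambda_j^-(P^S_{z_j})^{\otimes n}.
\]
Dividing by $\sum_j\lambda_j^+$ and applying \eqref{eq:noconf}, we get $u_S(x)=0$. In particular $q_S(0)\ne0$, and we normalize $q_S(0)=1$.

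\smallskip\noindent\emph{Step 3: the polynomials come from a single functional.}
If $A$ is a link from $S$ to $T$, then $u_T\circ A=u_S$, and hence $A(Z_S)\subset Z_T$. Therefore
\begin{equation}\label{eq:link}
q_T\circ A\ \text{ is a multiple of $q_S$, and takes the value $1$ at the origin.}
\end{equation}
Choose a list $S_0$ for which $m=\deg q_{S_0}$ is maximal. An \emph{extension} is a list that begins with $S_0$. Applying \eqref{eq:link} to the inclusion of $\Delta_{S_0}$, we see that $\deg q_T=m$ for every extension $T$. Comparing degrees in \eqref{eq:link} then gives $q_T\circ A=q_S$ for every link between two extensions.

For $H\in\cM$, define $Q(H)=q_{(S_0,H)}(0,\dots,0,1)$. Given an extension $T$ and $x\in\Delta_T$, the map $(y,t)\mapsto(y,0)+tx$ is a link from $(S_0,P^T_x)$ to $T$. Evaluating at $(y,t)=(0,1)$ yields
\begin{equation}\label{eq:glue}
Q(P^T_x)=q_T(x).
\end{equation}
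Any finite set of distributions is contained in an extension. So $Q$ is a polynomial of degree at most $m$ in the weights of any finite mixture.

\smallskip\noindent\emph{Step 4: $Q$ is continuous.}
Let $H_r\to H$. Put $S_r=(S_0,H_r)$ and $S=(S_0,H)$, which have the same simplex. Fix a norm on the polynomials of degree at most $m$, and let $\widetilde q\neq0$ be the limit of $q_{S_r}/\|q_{S_r}\|$ along a subsequence.

Let $z\in Z_S$, and let $B$ be the intersection of $\Delta_S$ with a small closed ball centred at $z$. The map $(x,H')\mapsto P_x^{(S_0,H')}$ is jointly continuous and $\cP$ is open. Hence, for large $r$, $B\subset V_{S_r}$ and $u_{S_r}$ takes both signs on $B$. By Lemma~\ref{lem:algebra}(i), $q_{S_r}$ has a zero in $B$, and so does $\widetilde q$. Shrinking $B$ gives $\widetilde q(z)=0$.

Thus $\widetilde q$ is a multiple of $q_S$. Since $\deg q_S=m$, we have $\widetilde q=\lambda q_S$ for a constant $\lambda\ne0$. Evaluation at the origin shows that $1/\|q_{S_r}\|\to\lambda$, so $q_{S_r}\to q_S$ along the subsequence. Every subsequence has a further subsequence of this kind, and therefore $Q(H_r)\to Q(H)$.

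\smallskip\noindent\emph{Step 5: conclusion.}
By Lemma~\ref{lem:kernel}, $Q\in\cU_m$. By Step 2, $P\in\cP$ and $Q(P)=0$ imply $\theta(P)=c$. Conversely, let $\theta(P)=c$, and let $W\subset\cP$ be a convex neighbourhood of $P$. It contains $H^-,H^+$ with $\theta(H^-)<c<\theta(H^+)$. Lemma~\ref{lem:algebra}(i) and \eqref{eq:glue}, applied to $(S_0,H^-,H^+)$, show that $Q$ has a zero in $W$. By continuity, $Q(P)=0$. Thus \eqref{eq:implicit} holds with $Q_c=Q$, and $m\le n/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:moments}]
Let $P\in\cP$. Mix $P$, with small weights, with finitely many distributions whose moment vectors surround $Pf$. The resulting moment vectors fill a neighbourhood of $Pf$. Hence $\theta$ has no local extrema, and Assumption~\ref{ass:main} holds. If $p$ is a polynomial of degree at most $m$, then $P\mapsto p(Pf)$ belongs to $\cU_m$. This gives the upper bound on $N(\theta)$.

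Conversely, suppose that $m^*(\theta)<\infty$ and fix $c\in g(O)$. There is no confounding pair of order $2m^*(\theta)$, so the previous construction gives $Q$ of degree at most $m^*(\theta)$. Take an extension $S$ for which the affine map $L(x)=P^S_xf$ is onto $\R^d$. Since $L$ is open and $g$ has no local extrema,
\[
Z_S\cap\inte\Delta_S=\{x\in\inte\Delta_S:L(x)\in O,\ g(L(x))=c\}.
\]
If $L$ is constant in the direction $e$, then the derivative $\partial_eq_S$ vanishes on this set, and hence on $Z_S$. Its degree is less than that of $q_S$, so it is zero. Thus $q_S=p\circ L$, with $\deg p\le m^*(\theta)$. The same applies to $(S,H)$ for any $H\in\cM$, and restriction to $\Delta_S$ shows that $p$ is unchanged. Hence $Q(H)=p(Hf)$ for all $H$, and the zero set of $p$ in $O$ is $\{g=c\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:estimable}]
Write $\eta_S(x)=\eta(P^S_x)$. By Lemma~\ref{lem:kernel}, the degree $s$ of $\eta$ is the maximum of $\deg\eta_S$ over all lists. In particular $m=s\deg g$, so a largest value of $\deg g$ exists. Let $\nu$ be the maximum in the statement. Taking as $Q_c$ the product of $\eta-a$ over the $a\in\eta(\cP)$ with $g(a)=c$, we get $m^*(\theta)\le s\nu$. By Theorem~\ref{thm:main}, only the reverse inequality remains to be proved.

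We first record a uniqueness property. Suppose that $h\circ\zeta=\widetilde h\circ\widetilde\zeta$ is non-constant, where all four are complex polynomials and $h,\widetilde h$ are univariate of the same degree $e$. The leading forms of $\zeta$ and $\widetilde\zeta$ have proportional $e$-th powers, so after rescaling they are equal. Then $h$ and $\widetilde h$ have the same leading coefficient, and
\[
\zeta^e-\widetilde\zeta^e=(\zeta-\widetilde\zeta)\sum_{j=0}^{e-1}\zeta^j\widetilde\zeta^{e-1-j}
\]
has degree at most $(e-1)\deg\zeta$. The sum has exactly that degree, so $\zeta-\widetilde\zeta$ is constant. Thus, given $e$, the inner polynomial is unique up to an affine change.

Fix $G_0,G_1$ with $\eta(G_0)\ne\eta(G_1)$, and consider lists that begin with them. Let $\mathcal D_S\subset\{2,\dots,s\}$ be the set of values $\deg h\ge2$ in the complex decompositions $\eta_S=h\circ\zeta$. This set can only shrink when distributions are added to $S$. We claim that it is empty for some $S$.

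Otherwise, by concatenating lists, some $e$ belongs to every $\mathcal D_S$. Let $\zeta_S$ be the corresponding inner polynomial, normalized to be $0$ and $1$ at the vertices of $G_0$ and $G_1$. It is unique, hence equal to its conjugate, and so real. The outer polynomial $h$ is determined on the edge between these two vertices, so it is real and independent of $S$. Put $\zeta(H)=\zeta_{(G_0,G_1,H)}(0,1)$. Uniqueness, applied to the link $(y,t)\mapsto(y,0)+tx$ from $(G_0,G_1,P^S_x)$ to $S$, gives $\zeta(P^S_x)=\zeta_S(x)$. Hence $\eta=h\circ\zeta$.

If $H_r\to H$, the polynomials $\zeta_{(G_0,G_1,H_r)}$ are uniformly bounded on the simplex, because their images under $h$ are. By uniqueness, each of their limit points equals $\zeta_{(G_0,G_1,H)}$. So $\zeta$ is continuous, and it is estimable by Lemma~\ref{lem:kernel}. Now $\theta=(g\circ h)\circ\zeta$ contradicts the maximality of $\deg g$, and the claim follows.

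Let $c_1$ attain the maximum $\nu$. By Assumption~\ref{ass:main}, there are segments $I_1,\dots,I_\nu\subset\cP$ such that $\theta-c_1$ takes both signs on each of them and the intervals $\eta(I_j)$ are disjoint. Choose $S$ containing their endpoints, with $\mathcal D_S=\emptyset$ and $\deg\eta_S=s$. After a small perturbation, we may regard the $I_j$ as segments in $\inte\Delta_S$. For each $c$ close to $c_1$ there are points $x_j\in I_j$ at which $\theta=c$, and the values $a_j=\eta_S(x_j)$ are distinct roots of $g-c$.

By the Bertini--Krull theorem and Sard's theorem, $c$ can be chosen so that each $\eta_S-a_j$ is irreducible and has a non-zero gradient at $x_j$. Let $Q_c$ satisfy \eqref{eq:implicit}. The polynomial $x\mapsto Q_c(P^S_x)$ is non-zero, and by Lemma~\ref{lem:algebra} it is divisible by every $\eta_S-a_j$. Its degree is therefore at least $s\nu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:table}]
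The case of the mean is immediate. All the functions of moments below have a non-zero gradient on $O$. We apply Corollary~\ref{cor:moments} to them, together with the last statement of Lemma~\ref{lem:algebra}.

\emph{Central moments, coefficient of variation and kurtosis.} As a polynomial in the raw moments $\mu_1,\dots,\mu_r$, the central moment $m_r$ has leading form $(-1)^{r-1}(r-1)\mu_1^r$. The level sets are defined by $m_r-c$, $m_2-c^2\mu_1^2$ and $m_4-cm_2^2$, of degrees $r$, $2$ and $4$. Each of these is monic and linear in the highest moment. It is therefore irreducible and changes sign at each of its zeros.

\emph{Regression.} Let $\Sigma=\E(WW^\top)$ and $b=\E(WY)$, where $W\in\R^p$, $p\ge2$, is the vector of regressors. The first coordinate of $\Sigma^{-1}b$ equals $c$ exactly when
\[
q=\sum_j\operatorname{adj}(\Sigma)_{1j}\,b_j-c\det\Sigma
\]
vanishes. This form has degree $p$, and degree one in $b$. If it were reducible, one factor would be free of $b$. That factor would divide every $\operatorname{adj}(\Sigma)_{1j}$, and so also $\det\Sigma$. This is impossible, since the generic symmetric determinant is irreducible and has larger degree. An intercept sets $\Sigma_{pp}=1$, and this dehomogenization preserves the degree and the irreducibility of $q$. Finally, $q$ changes sign at its zeros in $O$, because $\partial q/\partial b_1>0$ there.

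\emph{Pearson's correlation and skewness.} For $0<c<1$, the polynomial $q=\sigma_{XY}^2-c^2\sigma_X^2\sigma_Y^2$ has leading form $(1-c^2)(\E X)^2(\E Y)^2$. It is linear in $\E(X^2)$, with coefficient $-c^2\sigma_Y^2$. This coefficient is irreducible and does not divide $\sigma_{XY}^2$, so $q$ is irreducible. Near a point with correlation $c$, the polynomial $q$ changes sign and its zeros have correlation $c$. Hence $q$ divides every polynomial vanishing on that level set. This gives $N=8$ if the correlation is known to be positive. Otherwise $N=\infty$, because $q$ also vanishes where the correlation is $-c$. The same argument applies to the skewness with $m_3^2-c^2m_2^3$, which is irreducible in the polynomial coordinates $(\mu_1,m_2,m_3)$.

\emph{Atkinson and Theil indices.} With $u=\E X$ and $v=\E X^r$, the level sets of the Atkinson index are the curves $v=\lambda u^r$, $0<\lambda<1$. On them, $u^iv^j$ is a multiple of $u^{i+jr}$. If $r$ is irrational, all these exponents differ, so no non-zero polynomial vanishes on the curve. If $r=a/b$, the exponents with $j<b$ differ, so the equation $v^b=\lambda^bu^a$ has minimal degree. With $v=\E(X\log X)$, the level sets of the Theil index are $v=u(c+\log u)$, and the functions $u^{i+j}(c+\log u)^j$ are linearly independent.

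\emph{Gini mean difference and Gini index.} Take $w(x)=1+x$. These parameters are $\Gamma=2\int F(1-F)$ and $\Gamma/(2\mu_1)$. Their level sets are defined by $\Gamma-c$ and $\Gamma-2c\mu_1$, which belong to $\cU_2$ and are strictly concave. Each non-empty level set has more than one point, by translation or dilation, and so it is not convex. As the model is convex, $m^*=2$. Dilations show that $\Gamma$ has no local extrema. The index has none either, since it decreases under a shift to the right and increases under mixing with a dilated copy.

\emph{Rank correlations.} Let $G_j$ be uniform on $(j,j+1)^2$, $j=1,2,3$. For the mixture $\sum_jp_jG_j$, conditioning on the square shows that Kendall's tau is $1-\sum_jp_j^2$ and Spearman's rho is $1-\sum_jp_j^3$. Regard these as parameters on $E=\{1,2,3\}$, with $\cP$ the set of positive non-uniform probability vectors. They have degrees $2$ and $3$ and are strictly concave, so Assumption~\ref{ass:main} holds. Both degrees are prime, so a decomposition with $\deg g\ge2$ would have $\eta$ affine, which strict concavity excludes. Theorems~\ref{thm:main} and~\ref{thm:estimable} give confounding pairs of orders $3$ and $5$. They remain confounding when each outcome $j$ is replaced by a draw from $G_j$. Sufficiency of $4$ and $6$ observations follows from Theorem~\ref{thm:rates}a) with $B=1$.

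\emph{Trimmed mean and expected shortfall.} Both are continuous for $w(x)=1+|x|$ and translation equivariant, so Assumption~\ref{ass:main} holds with $\cP=\cM$. Along the segment of Bernoulli distributions, each is constant on an interval without being constant. No polynomial has such a zero set, so $m^*=\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Let $y(c)\in\R^k$ have coordinates $\E(\widehat A_i)-cB(P_i)$, and put $s(c)=\|y(c)\|/\sqrt k$. Let $e(c)$ and $e'(c)$ be the centred versions of the vectors $(\widehat A_i-c\widehat B_i)_i$ and $(\widehat A'_i-c\widehat B'_i)_i$. All the $y(c)$ lie in a fixed subspace of dimension at most two. If $\Pi$ is the orthogonal projection onto it, then
\[
T_k(c)=s^2(c)+\frac1k\big\langle y(c),\Pi\{e(c)+e'(c)\}\big\rangle+\frac1k\langle e(c),e'(c)\rangle .
\]
Hence $|T_k(c)-s^2(c)|\le s^2(c)/2+Y$ for $|c|\le c_0$, where
\[
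Y=\sup_{|c|\le c_0}\Big[\frac1{2k}\big\|\Pi\{e(c)+e'(c)\}\big\|^2+\frac1k|\langle e(c),e'(c)\rangle|\Big].
\]
The vectors $e(c)$ and $e'(c)$ are independent and affine in $c$. Their coefficient vectors have independent centred coordinates with variance at most $v$. So the suprema of the two terms have expectations at most $Mv/k$ and $Mv/\sqrt k$. By Markov's inequality, $Y\le\tau=M_1v/\sqrt k$ with probability at least $19/20$.

Consider this event. Under $H_0$, $s(c)\le b$ at the common value $c$, and so $T_k\le3b^2/2+\tau$. In general, $s(c)\ge b_0\sqrt{D_k}-b$ for all $c$, and so $T_k\ge b_0^2D_k/4-b^2/2-\tau$. The test therefore rejects when $D_k>8(b^2+\tau)/b_0^2$.
\end{proof}

Three further lemmas are needed for Theorem~\ref{thm:rates}. The first estimates a Taylor polynomial around a pilot value without bias, as in \citet{KL}, here with a degree proportional to the sample size. The other two belong to the method of mixtures and moment matching; see \citet{IS}, \citet{LNS}, and, for one-sided hypotheses like the one behind part d), \citet{JN}.

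\begin{lemma}\label{lem:analytic}
Under the conditions of Theorem~\ref{thm:rates}b), there is an estimator of $\theta$ based on $2\ell$ observations with absolute bias at most $Me^{-\gamma\ell}$ and variance at most $M/\ell$, uniformly on $\cK$.
\end{lemma}

\begin{proof}
Write $Y_i=f(X_i)$, $\mu=Pf$ and $\sigma^2=\sup\{P|f-y|^2:P\in\cK,\ y\in K\}<\infty$. By Cauchy's estimates and compactness, there are $C,R\ge1$ with the following properties for all $y\in K$. The multilinear forms $\Theta_{j,y}=D^jg(y)/j!$ have norm at most $CR^j$, and the Taylor series at $y$ converges to $g$ within distance $r=1/(4R)$.

Let $y$ be a measurably chosen point of $K$ nearest to the mean of the first $\ell$ of the $Y_i$. By Bernstein's inequality, $\Prob(|y-\mu|>r)\le Me^{-\gamma_0\ell}$ for some $\gamma_0>0$. Let $L=\lfloor\beta\ell\rfloor$, with $0<\beta\le1$ to be chosen, and define
\[
\widehat A=\sum_{j=0}^L\operatorname{ave}\Theta_{j,y}(Y_{i_1}-y,\dots,Y_{i_j}-y),
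\]
where the averages are over distinct indices among the last $\ell$ observations. Substituting $Y_i-y=(Y_i-\mu)+(\mu-y)$ gives
\[
\widehat A=\sum_{l=0}^L\operatorname{ave}S_l(Y_{i_1}-\mu,\dots,Y_{i_l}-\mu),\qquad
S_l=\sum_{j=l}^L\binom jl\Theta_{j,y}(\cdot,\dots,\cdot,\underbrace{\mu-y,\dots,\mu-y}_{j-l}).
\]
Given $y$, the terms with $l\ge1$ are centred and orthogonal. If $|y-\mu|\le r$, then $|S_0-g(\mu)|\le C4^{-L}$ and $\|S_l\|\le C\sum_{j\ge l}(2R)^jr^{j-l}=2C(2R)^l$. In that case, provided that $4R^2\sigma^2\beta\le1/2$,
\[
\V(\widehat A\mid y)\le\sum_{l=1}^L\binom\ell l^{-1}\|S_l\|^2\sigma^{2l}\le4C^2\sum_{l=1}^L\Big(\frac{4R^2\sigma^2l}\ell\Big)^l\le\frac M\ell\sum_{l\ge1}l\,2^{-l}.
\]
For arbitrary $y\in K$, the definition of $\widehat A$ gives $\E(\widehat A^2\mid y)\le C_1^{L+1}$, with $C_1\ge1$ independent of $\beta$. Choose $\beta$ so that also $\beta\log C_1\le\gamma_0/2$. The event $|y-\mu|>r$ then contributes at most $Me^{-\gamma_0\ell/2}$ to the bias and to the mean squared error, and the result follows.
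\end{proof}

\begin{lemma}\label{lem:lecam}
Let $\pi_0,\pi_1$ be finitely supported on $\cK$. Suppose that $\theta$ is constant under $\pi_0$, and that under $\pi_1$ it takes two values at distance $\delta$, with probabilities $\omega\le1/2$ and $1-\omega$. If $k\omega\ge16$ and the total variation distance between $\mu_{\pi_0}^{\otimes k}$ and $\mu_{\pi_1}^{\otimes k}$ is at most $1/2$, then $\eps_{k,n}\ge\omega\delta^2/8$.
\end{lemma}

\begin{proof}
If the populations are drawn from $\pi_1$, then $D_k=\widehat\omega(1-\widehat\omega)\delta^2$, where $k\widehat\omega$ is binomial with parameters $k$ and $\omega$. By Chebyshev's inequality, $|\widehat\omega-\omega|\le\omega/2$ with probability at least $3/4$, and then $D_k\ge\omega\delta^2/8$. Hence $R_{k,n}(\omega\delta^2/8,\cK)\ge1-1/2-1/4>1/10$.
\end{proof}

\begin{lemma}\label{lem:cheb}
Let $x>1$ and $L\ge1$, and let $C_L$ be the Chebyshev polynomial of degree $L$. There are finitely supported probability measures, on $[-1,1]$ and on $[-1,1]\cup\{x\}$ respectively, that have the same moments up to order $L$ and such that the second gives mass $\omega=2/\{1+C_L(x)\}$ to $x$.
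\end{lemma}

\begin{proof}
Lagrange interpolation at $s_j=\cos(j\pi/L)$, $0\le j\le L$, gives $p(x)=\sum_j\lambda_jp(s_j)$ for every $p$ of degree at most $L$. The sign of $\lambda_j$ is $(-1)^j=C_L(s_j)$. Thus $\sum_j\lambda_j=1$ and $\sum_j|\lambda_j|=C_L(x)$. The measures $\omega\sum_j\lambda_j^+\delta_{s_j}$ and $\omega(\delta_x+\sum_j\lambda_j^-\delta_{s_j})$ have the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
\emph{Upper bounds.} We apply Proposition~\ref{prop:test}. In a), $U$-statistics give $b=0$ and $v\le M/n$. In the other cases we take $B=1$, and we may assume that $n\ge4$ because $D_k$ is bounded. Part b) follows from Lemma~\ref{lem:analytic} with $\ell=\lfloor n/4\rfloor$. Part c) is the case $f=(x,y,x^2,y^2,xy)$ of b), with $K$ the closure of $\{Pf:P\in\cK\}$. In d), the error of the plug-in estimator is at most $M\int_0^1|\widehat F-F|$, where $\widehat F$ is the empirical distribution function. Hence $b^2+v\le M/n$.

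\emph{Lower bounds in a) and b).} Take an interior point $P_0$ of the segment at which the derivative of $\theta$ is not zero. Near it, the segment can be parametrized as
\begin{equation}\label{eq:path}
dP_t=(1+t\xi)\,dP_0,\qquad |\xi|\le1,\quad P_0\xi=0,\quad |t|\le t_0\le1/2,
\end{equation}
with $|\theta(P_t)-\theta(P_{-t})|\ge\gamma|t|$. Let $t^2=t_0^2/(n\sqrt k)$. Let $\pi_0$ be the point mass at $P_0$, and let $\pi_1$ be uniform on $\{P_t,P_{-t}\}$. The chi-squared divergence of $\mu_{\pi_1}^{\otimes k}$ from $\mu_{\pi_0}^{\otimes k}$ is
\[
\Big\{\frac{(1+t^2P_0\xi^2)^n+(1-t^2P_0\xi^2)^n}2\Big\}^k-1\le\cosh^k(nt^2)-1\le e^{kn^2t^4/2}-1<1.
\]
So the total variation distance is at most $1/2$, and Lemma~\ref{lem:lecam} gives $\eps_{k,n}\ge\gamma/(n\sqrt k)$.

\emph{Lower bound in c).} For $1/2\le|t|\le1$, define a distribution on $\{-1,0,1\}\times\{-1,1\}$ by
\[
P_t(0,y)=\frac{1-t^2}2,\qquad P_t(x,y)=\frac{t^2}4+\frac{txy}8,\qquad x,y\in\{-1,1\}.
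\]
Both means are zero, the variances are $t^2$ and $1$, and the covariance is $t/2$. Thus $P_t\in\cK$ and $\theta(P_t)=\operatorname{sgn}(t)/2$. The correlation is affine on the segment joining $P_1$ and $P_{-1}$, so $\eps_{k,n}\ge\gamma/(n\sqrt k)$ by the previous case.

Apply Lemma~\ref{lem:cheb} with $L=2n$ and $x=5$. Then $49\le C_L(5)\le100^n$, so that $100^{-n}\le\omega\le1/25$. The map $t=(3-s)/4$ sends $[-1,1]$ to $[1/2,1]$, and $5$ to $-1/2$. Let $\pi_0,\pi_1$ be the resulting laws of $P_t$. Since $P_t^{\otimes n}$ is a polynomial of degree $2n$ in $t$, we have $\mu_{\pi_0}=\mu_{\pi_1}$. If $k\omega\ge16$, Lemma~\ref{lem:lecam} gives $\eps_{k,n}\ge100^{-n}/8$. Otherwise $10^{-n}\le4/\sqrt k$, so that $100^{-n}\le4/(n\sqrt k)$, and the bound already obtained is enough.

\emph{Lower bound in d).} For the Bernoulli distribution with parameter $p$ close to $\alpha$, the two parameters equal $(p-\alpha)^+/(1-2\alpha)$ and $\min(1,p/\alpha)$. In both cases there is therefore a path \eqref{eq:path} with $|\theta(P_t)-\theta(P_0)|=\kappa\max(t,0)$ for some $\kappa>0$.

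Apply Lemma~\ref{lem:cheb} with $L=\lceil\log_2k\rceil+1$ and $x=\cosh(2/L)$. Then $\omega=2/(1+\cosh2)\in(0.4,0.5)$ and $2/L^2\le x-1\le1$. Let $\pi_0,\pi_1$ be the laws of $P_t$ obtained from the map $t=t_0(s-1)/(2\sqrt n)$. Under $\pi_0$ the parameter is constant. Under $\pi_1$ it takes two values, at distance $\delta\ge\kappa t_0/(\sqrt nL^2)$.

Let $d_l$ be the difference between the $l$-th moments of $t$ under the two laws. Then $d_l=0$ for $l\le L$, and $d_l^2\le4(4n)^{-l}$ because $t^2\le1/(4n)$. The density of $\mu_{\pi_1}-\mu_{\pi_0}$ with respect to $P_0^{\otimes n}$ is $\sum_ld_le_l$, where $e_l$ is the $l$-th elementary symmetric polynomial in $\xi(X_1),\dots,\xi(X_n)$. By orthogonality, its squared $L^2$ norm is at most
\[
\sum_{l>L}\binom nl d_l^2\le4\sum_{l>L}4^{-l}=\frac43\,4^{-L}.
\]
The total variation distance between $\mu_{\pi_0}^{\otimes k}$ and $\mu_{\pi_1}^{\otimes k}$ is thus at most $k2^{-L}\le1/2$. Since $k\omega\ge16$, Lemma~\ref{lem:lecam} completes the proof.
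\end{proof}

\begin{thebibliography}{99}

\bibitem[Akritas and Papadatos(2004)]{AkritasPapadatos}
Akritas, M.~G. and Papadatos, N. (2004). Heteroscedastic one-way ANOVA and lack-of-fit tests. \emph{Journal of the American Statistical Association}, 99:368--382.

\bibitem[Bochnak et~al.(1998)]{BCR}
Bochnak, J., Coste, M., and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

\bibitem[Boos and Brownie(1995)]{BoosBrownie}
Boos, D.~D. and Brownie, C. (1995). ANOVA and rank tests when the number of treatments is large. \emph{Statistics \& Probability Letters}, 23:183--191.

\bibitem[Casalaina-Martin et~al.(2017)]{Casalaina}
Casalaina-Martin, S., Frongillo, R., Morgan, T., and Waggoner, B. (2017). Multi-observation elicitation. In \emph{Conference on Learning Theory}. arXiv:1706.01394.

\bibitem[F\"ollmer and Schied(2016)]{FS}
F\"ollmer, H. and Schied, A. (2016). \emph{Stochastic Finance}. De Gruyter, 4th edition.

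\bibitem[Guerre and Wang(2026)]{GuerreWang}
Guerre, E. and Wang, Y. (2026). Aggregating many estimators using estimated weights. arXiv:2609.19415.

\bibitem[Halmos(1946)]{Halmos}
Halmos, P.~R. (1946). The theory of unbiased estimation. \emph{Annals of Mathematical Statistics}, 17:34--43.

\bibitem[Hoeffding(1948)]{Hoeffding}
Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19:293--325.

\bibitem[Ingster and Suslina(2003)]{IS}
Ingster, Yu.~I. and Suslina, I.~A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem[Jim\'enez-Gamero et~al.(2025)]{JG2025}
Jim\'enez-Gamero, M.~D., Valdora, M., and Rodr\'iguez, D. (2025). Testing homoscedasticity of a large number of populations. \emph{Statistical Papers}, 66.

\bibitem[Juditsky and Nemirovski(2002)]{JN}
Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. \emph{Annals of Statistics}, 30:498--527.

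\bibitem[Kania et~al.(2025)]{Kania}
Kania, L., Wasserman, L., and Balakrishnan, S. (2025). Testing random effects for binomial data. arXiv:2504.13977.

\bibitem[Koltchinskii and Li(2023)]{KL}
Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint.

\bibitem[Lepski et~al.(1999)]{LNS}
Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253.

\bibitem[McCormack(2025)]{McCormack}
McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.

\bibitem[Romero-Madro\~nal et~al.(2025)]{RSJ}
Romero-Madro\~nal, M., Sillero-Denamiel, M.~R., and Jim\'enez-Gamero, M.~D. (2025). Testing the equality of estimable parameters across many populations. arXiv:2510.06763.

\bibitem[Schinzel(2000)]{Schinzel}
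Schinzel, A. (2000). \emph{Polynomials with Special Regard to Reducibility}. Cambridge University Press.

\bibitem[Vandermeulen and Scott(2019)]{VS}
Vandermeulen, R.~A. and Scott, C.~D. (2019). An operator theoretic approach to nonparametric mixture models. \emph{Annals of Statistics}, 47:2704--2733.

\bibitem[Zhan and Hart(2014)]{ZhanHart}
Zhan, D. and Hart, J.~D. (2014). Testing equality of a large number of densities. \emph{Biometrika}, 101:449--464.

\end{thebibliography}

\appendix

\section{Classical results used in the proofs}

\subsection*{A.1 (The topology of $\cM$)}
The topology of $\cM$ is the coarsest one that makes $P\mapsto P\varphi$ continuous for every continuous $\varphi$ with $|\varphi|\le w$. It is metrizable \citep[Appendix A.6]{FS}. Every point has a base of convex neighbourhoods, and finite mixtures depend continuously on their weights and components. Finitely supported distributions are dense, because empirical distributions converge almost surely. If $P_r\to P$, then the finite measures $w\,dP_r$ converge weakly, and so do their $m$-fold products. Hence every functional in $\cU_m$ is continuous.

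\subsection*{A.2 (Variance of a $U$-statistic)}
A $U$-statistic with symmetric kernel $h$ of degree $m$, based on $\ell\ge m$ observations, has variance at most $(m/\ell)\,\V\{h(X_1,\dots,X_m)\}$ \citep{Hoeffding}.

\subsection*{A.3 (Bertini--Krull theorem)}
Let $p\in\mathbb C[x_1,\dots,x_d]$ be non-constant. Suppose that $p$ is not of the form $h\circ\zeta$, with $\zeta\in\mathbb C[x_1,\dots,x_d]$ and $h$ a univariate complex polynomial of degree at least two. Then $p-a$ is irreducible over $\mathbb C$ for all but finitely many $a\in\mathbb C$ \citep[Section 3.3]{Schinzel}.

\end{document}
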